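# The Sample Cost of Shared Features in Extrapolated Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many training examples are needed to generate one data point that satisfies an unseen combination of specifications, when only the graph from features to specifications is known. We determine the minimax exponent for every graph. Suppose that features take $m$ values and that the training examples of different specifications have constant overlap. Let $\lambda(i,k)$ be the least number of features whose removal disconnects specifications $i$ and $k$, and let $\tau(I)$ be the largest $\lambda$-weight of a spanning tree on a set $I$ of specifications. Then $m^{\alpha+o(1)}$ examples per specification are necessary and sufficient, where $\alpha=\max_I\tau(I)/|I|$. We also determine the whole trade-off between unequal sample sizes. The upper bound is attained by stitching training examples together. The lower bound holds for every generator and comes from quadratic forms glued along a Gomory–Hu tree.

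## 1 Introduction

Generative models are often asked for objects with a combination of properties that no training example has. In the SEDGE framework of Zhang et al. [1], features generate specifications, and selection on the specifications hides some combinations from the training data. Zhang et al. show that a data point satisfying a hidden combination can be constructed even when its distribution is not identifiable (their Proposition 3 and Theorem 2). They also single out shared features as the main source of difficulty.

However, their construction takes the training distribution as known. With a finite dataset and no assumptions on the underlying functions, a generator cannot rely on feature configurations that it has not seen. This raises a basic question: *how much data does one novel example cost, and how does the cost depend on the way features are shared?*

Existing results do not settle this. Work on compositional generalization mostly asks what the training distribution identifies [2, 3]. Birthday lemmas from property testing give upper bounds in terms of the number of parents [4, 5], and extremal constructions give obstructions in terms of the weakest cut of the graph [6, 7]. These bounds meet on sufficiently homogeneous graphs and can be arbitrarily far apart on others.

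In this paper, we show that the cost is determined by the connectivities between all pairs of specifications. Our contributions are as follows. 1) For every graph, we characterize the exponents of the sample sizes that permit extrapolated generation. 2) We show that stitching attains them, with constants polynomial in the number of specifications. 3) We construct processes on which no generator does better. They have independent features and satisfy the conservative assumption of [1].

## 2 Initial Thoughts

Suppose we want a molecule that binds a target ($Z_1=1$) and is soluble ($Z_2=1$), and no training molecule does both. Binding depends on a head group $X_1$ and a scaffold $X_2$. Solubility depends on $X_2$ and a tail group $X_3$. If a binding molecule and a soluble molecule have the same scaffold, we can join the head of the first to the tail of the second. With $m$ scaffolds, the birthday paradox suggests that about $\sqrt m$ examples of each kind are needed.

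Now take three specifications, with parents $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_1)$. With $N$ examples of each there are $N^3$ triples, and a useful triple must agree in three places. The same count suggests $N\approx m$.

This count is wrong in the worst case. There are tripartite graphs with $m$ vertices per part and $M=m^{2-o(1)}$ triangles in which every edge lies in exactly one triangle [8, 9]. Let each specification require its two parents to form an edge. The samples then contain about $M(N/M)^3$ triangles, so finding one takes $N=m^{4/3-o(1)}$.

Specifications can therefore jointly enforce constraints on features that no single specification sees together. To answer our question, we must find how many such hidden constraints an arbitrary graph can support.

## 3 The Sample Cost of Extrapolated Generation

We formalize the problem in Sec. 3.1, treat two specifications in Sec. 3.2, and give the general results in Sec. 3.3.

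### 3.1 Formulation

We use the canonical representation of [1]. The features $\mathbf X=(X_1,\dots,X_d)$ are independent, and each takes values in an alphabet of size $m\ge2$. The specifications $\mathbf Z=(Z_1,\dots,Z_n)$, $n\ge2$, are binary and conditionally independent given $\mathbf X$, with
$$P(Z_i=1\mid \mathbf X=x)=f_i(x_{V_i}).$$
The graph $\mathcal G$ is given by the parent sets $V_i\subseteq[d]$, which are nonempty and cover $[d]$. The functions $f_i$ are arbitrary and unknown. A selection variable $S$ depends only on $\mathbf Z$, and $p^{\mathcal D}=p(\cdot\mid S=1)$ is the training distribution. We assume $P(Z_i=1,S=1)>0$ for all $i$.

A *generator* is any randomized procedure that knows $\mathcal G$ and receives $n$ independent lists. List $i$ consists of $N_i\ge1$ independent draws of $(\mathbf X,\mathbf Z)$ from $p^{\mathcal D}(\cdot\mid Z_i=1)$. As in [1], an output $\tilde x$ is *valid* if
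$$p(\mathbf X=\tilde x\mid\mathbf Z=\mathbf 1)>0.$$
When the $f_i$ take values in $\{0,1\}$, a valid output satisfies every specification with certainty.

The *stitching generator* returns any $x$ such that, for every $i$, the configuration $x_{V_i}$ occurs in list $i$. It abstains if there is no such $x$.

**Notations.** For $U\subseteq[n]$, let $V_U=\bigcup_{i\in U}V_i$. Let $\partial U=V_U\cap V_{[n]\setminus U}$ be the set of features shared across the cut $U$. For a distribution $\mu$ on feature vectors, $\mu_i$ is its marginal on $V_i$. We write $\nu_i(a)=p^{\mathcal D}(X_{V_i}=a\mid Z_i=1)$.

**Definition 1 (Overlap).** The overlap $\omega\in[0,1]$ is the largest number for which some distribution $\mu$ satisfies $\omega\mu_i\le\nu_i$ pointwise for all $i$.

The overlap is a property of the training distribution alone. It is positive exactly when stitching succeeds with unlimited data, and we assume throughout that it is positive.

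### 3.2 Generation with Two Specifications

For two specifications, $\omega$ is one minus the total variation distance between the laws of the shared features under $\nu_1$ and $\nu_2$. Thus $\omega>0$ is Assumption 2 of [1]. In this case the birthday count is correct.

**Proposition 1.** *Let $n=2$ and $c=|V_1\cap V_2|$. If $N_1,N_2\ge8/\omega$ and $N_1N_2\ge64m^c/\omega^2$, then stitching returns a valid point with probability at least $1/2$. No generator achieves this guarantee with a smaller exponent in place of $c$.*

Private features are therefore free, and each shared feature multiplies the required product $N_1N_2$ by $m$.

### 3.3 Generation with Multiple Specifications

For distinct specifications $i$ and $k$, define their *connectivity*
$$\lambda(i,k)=\min\{|\partial U|: i\in U,\ k\notin U\}.$$
For nonempty $I\subseteq[n]$, let $\tau(I)$ be the maximum weight of a spanning tree of the complete graph on $I$ with edge weights $\lambda$. In particular, $\tau(\{i\})=0$. Call $(s_1,\dots,s_n)$ *admissible* if
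$$\sum_{i\in I}s_i\ge\tau(I)\qquad\text{for all nonempty }I\subseteq[n].$$

**Theorem 1 (Sufficiency).** *Let $(s_1,\dots,s_n)$ be admissible and let $\delta\in(0,1)$. Stitching never returns an invalid point. If*
$$N_i\ge\lceil\log_2(1/\delta)\rceil\,\lceil 2n^2m^{s_i}/\omega\rceil\qquad\text{for all }i,$$
*then it returns a valid point with probability at least $1-\delta$.*

The proof is in Appendix B.2. The next theorem, proved in Appendices B.3–B.5, shows that every admissibility inequality is necessary.

**Theorem 2 (Necessity).** *Fix $\mathcal G$, a set $I\subseteq[n]$ with $|I|\ge2$, and $\varepsilon,\eta,\theta\in(0,1)$. For all sufficiently large $m$, all list sizes with*
$$\prod_{i\in I}N_i\le m^{\tau(I)-\varepsilon},$$
*and every generator, there is a process with graph $\mathcal G$ such that:*

1. *$\omega\ge\theta^{|I|}-\eta$ and $P(\mathbf Z=\mathbf 1\mid S=1)=0$;*
2. *$P(S=0)\le\eta$ and $P(S=0\mid Z_i=1)\le\eta$ for all $i$;*
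3. *the generator returns a valid point with probability at most $\theta+\eta$.*

*If $V_i\not\subseteq V_k$ for all $i\ne k$, the $f_i$ can be taken to have values in $\{0,1\}$.*

The lists outside $I$ may be arbitrarily long. Item 2 is the conservative assumption of [1]. Taking equal list sizes gives a single exponent.

**Corollary 1.** *Fix $\mathcal G$ and $0<\omega_0<(2/3)^n$. Let $N^*(m)$ be the least common list size with which some generator returns a valid point with probability at least $2/3$ on every process with $\omega\ge\omega_0$. Then, as $m\to\infty$,*
$$N^*(m)=m^{\alpha(\mathcal G)+o(1)},\qquad \alpha(\mathcal G)=\max_{\emptyset\ne I\subseteq[n]}\frac{\tau(I)}{|I|}.$$

The following proposition helps to interpret the formula. A *junction tree* is a tree on the specifications in which the children of each feature form a connected subtree.

**Proposition 2.** *Let $\lambda_{\max}=\max_{i\ne k}\lambda(i,k)$.*

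*(a) $\lambda_{\max}/2\le\alpha\le(1-1/n)\lambda_{\max}$. In particular, $\alpha=0$ if and only if no feature is shared.*

*(b) $\tau([n])\ge\sum_i|V_i|-d$, with equality if and only if a junction tree exists.*

*(c) The vector with $s_1=0$ and $s_k=\max_{i<k}\lambda(i,k)$ for $k\ge2$ is admissible.*

Both propositions and the corollary are proved in Appendix B.6.

**Overview of the theory.** First, a sample size independent of the alphabet is possible exactly when no feature is shared. Second, one novel example is always cheaper than tabulating the largest $f_i$, since $\alpha\le(1-1/n)\max_i|V_i|$. Third, stitching checks $\sum_i|V_i|-d$ equalities, and the excess in (b) counts the hidden constraints of Sec. 2. They arise on every graph without a junction tree. Finally, by (c), any one specification may have a number of examples independent of $m$, provided that the others compensate.

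**On the assumptions.** Appendix C discusses dependent features, general selection, and a single unstratified training sample.

## 4 Optimal Generation and Hard Processes

**Why stitching succeeds.** Stitching evaluates a database join of the lists, which takes polynomial time for a fixed graph. For the analysis, we choose the distribution $\mu$ in Definition 1 to have maximum entropy. The two sides of every cut are then independent given the features that cross it. Applying this along a tree of minimum cuts shows that, outside an exceptional event, the joint probability of the configurations indexed by $I$ exceeds the product of their marginal probabilities by a factor $O(m^{\tau(I)})$ at most. A second moment argument finishes the proof.

**Why no generator does better.** Suppose a nonnegative quadratic form is a sum of *local* terms, each depending on one parent set. By fixing the values of their own terms, the specifications can force the feature vector into the kernel of the form. This device goes back to [8, 10, 7]. We need one form whose kernel saturates a whole tree of minimum cuts at once. We build a separate form at each node of the tree and allow it nonlocal terms on the adjacent cuts. Neighboring nodes use opposite nonlocal terms, so these cancel in the sum. Finally, deleting configurations at random prevents a generator from guessing one that it has not seen.

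## 5 Examples

The birthday count of Sec. 2 predicts the exponent $\max_I\big(\sum_{i\in I}|V_i|-|V_I|\big)/|I|$. The table compares it with $\alpha$. Private features affect neither number. A *relay* is a specification that shares one feature with each of two *hub* specifications, and each of these features has exactly two children.

| Sharing pattern | Birthday count | $\alpha$ |
|---|---|---|
| All specifications share the same $c$ features | $c(1-1/n)$ | $c(1-1/n)$ |
| Chain, one feature per link | $1-1/n$ | $1-1/n$ |
| Chain of five with $4,1,1,4$ features on its links | $2$ | $9/4$ |
| Cycle, one feature per link | $1$ | $2-2/n$ |
| Each pair shares its own feature | $(n-1)/2$ | $(n-1)^2/n$ |
| Two hubs and three relays | $6/5$ | $9/5$ |
| Two hubs and $r\ge4$ relays | $2r/(r+2)$ | $r/2$ |

In the last row, the birthday count stays below $2$ while the true exponent is unbounded. The maximum is attained by the two hubs, which share no feature with each other.

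## 6 Conclusion and Discussions

We have quantified the observation of [1] that shared features make extrapolation difficult. Without functional assumptions, the worst-case cost of one novel example is set by the connectivities between specifications. No generator improves on the exponent obtained by recombining training examples.

**Limitations.** The guarantee concerns validity, and the output need not be distributed as $p(\mathbf X\mid\mathbf Z=\mathbf 1)$. The graph and the features are assumed to be given. The lower bound is a worst-case statement for a fixed graph, and we have not optimized its $m^{o(1)}$ factor. Smoothness, or examples that already satisfy several specifications, can reduce the cost.

# Appendices

## A Related Work

**Extrapolation.** The model and the notion of a valid novel point are from [1]. Other work identifies distributions or functions at unseen combinations under additive or compositional assumptions [2, 3]. That generation can be easier than identification is also the theme of [11].

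**Birthday lemmas.** The closest upper bound is the hypergraph birthday lemma of Chen, Fei and Patel [4], and our overlap is a version of the fractional matching in its proof. Applied to our problem, it gives the exponent $(1-1/n)\max_i|V_i|$. Fei [5] determines the exponents for testing whether an edge distribution is free of triangles, squares or a fixed tree. Our triangle and chain exponents are partite counterparts of those results. In [5] any vertex may play any role, which can change the answer, and our theorems do not settle that problem for general subgraphs.

**Hidden constraints.** The closest constructions are those of Alon, Efremenko and Sudakov [6] and of Vrana and Christandl [7]. In our terms, [7] produces $m^{\lambda_{\min}-o(1)}$ valid points, each determined by any one parent set, where $\lambda_{\min}=\min_{i\ne k}\lambda(i,k)$. This obstructs stitching below the exponent $(1-1/n)\lambda_{\min}$. Lemma 2 below uses the whole hierarchy of connectivities instead. For two hubs and three relays, these earlier bounds give $8/5$ and $12/5$, and the true exponent is $9/5$.

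We also borrow two standard tools. The link between disjoint paths and minors of an inverse matrix appears in [14], and the passage to type classes follows [15].

## B Main Proofs

### B.1 Trees of Minimum Cuts

The function $U\mapsto|\partial U|$ is the cut function of a hypergraph, so it is symmetric and submodular. The Gomory–Hu theorem [12], in its form for such functions [13], gives the following.

*There is a tree $T$ on $[n]$ such that, for each edge $e=ik$, the vertex set $U_e$ of either component of $T-e$ satisfies $|\partial U_e|=\lambda(i,k)$.*

Fix such a tree, put $C_e=\partial U_e$, and call $|C_e|$ the weight of $e$. For any $i\ne k$, the value $\lambda(i,k)$ is the least weight on the path from $i$ to $k$. Indeed, each edge of that path gives a cut separating $i$ from $k$, and any such cut separates the ends of some edge of the path. Let $T[I]$ be the smallest subtree containing $I$.

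**Lemma 1.** *Let $|I|\ge2$, let $e$ be a lightest edge of $T[I]$, and let $I_1,I_2$ be the parts of $I$ on its two sides. Then $\lambda(i,k)=|C_e|$ for all $i\in I_1$ and $k\in I_2$, and*
$$\tau(I)=\tau(I_1)+\tau(I_2)+|C_e|.$$

*Proof.* By the path formula, all pairs in $I$ have connectivity at least $|C_e|$, with equality for pairs separated by $e$. Run Kruskal's algorithm, breaking ties in favor of pairs within a part. It selects maximum spanning trees of $I_1$ and $I_2$ and then one pair joining them. ∎

### B.2 Proof of Theorem 1

If each $x_{V_i}$ occurs in list $i$, then $f_i(x_{V_i})>0$ for all $i$ and $p(x_j)>0$ for all $j$. Hence $p(x,\mathbf Z=\mathbf 1)=\prod_jp(x_j)\prod_if_i(x_{V_i})>0$, and $x$ is valid.

By splitting the lists into independent batches, it suffices to prove success with probability at least $1/2$ when $N_i\ge2n^2m^{s_i}/\omega$.

**Step 1: conditional independence.** Among the distributions with $\omega\mu_i\le\nu_i$ for all $i$, let $\mu$ have maximum entropy. For a cut $U$, the distribution
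$$\mu'(x)=\frac{\mu(x_{V_U})\,\mu(x_{V_{[n]\setminus U}})}{\mu(x_{\partial U})},$$
with $0/0=0$, has the same marginal as $\mu$ on every $V_i$. Its entropy exceeds that of $\mu$ by the conditional mutual information of $X_{V_U}$ and $X_{V_{[n]\setminus U}}$ given $X_{\partial U}$. By maximality, these two vectors are conditionally independent under $\mu$.

**Step 2: a bound on joint probabilities.** For each edge $e$ of $T$, let
$$A_e=\{x:\mu(x_{C_e})\ge m^{-|C_e|}/(2n)\}.$$
Since $x_{C_e}$ takes at most $m^{|C_e|}$ values, $\mu(A_e)\ge1-1/(2n)$. Let $A_I$ be the intersection of the $A_e$ over the edges of $T[I]$, and let $A=A_{[n]}$. Then $\gamma:=\mu(A)\ge1/2$. We claim that, for all nonempty $I$ and all configurations $(a_i)_{i\in I}$,
$$\mu\big(A_I\cap\{X_{V_i}=a_i\ \forall i\in I\}\big)\le(2n)^{|I|-1}m^{\tau(I)}\prod_{i\in I}\mu_i(a_i).\tag{1}$$

This is clear for $|I|=1$. Otherwise, take $e,I_1,I_2$ from Lemma 1, and let $U$ be the side of $e$ containing $I_1$. Let $F_1,F_2$ be the events in (1) for $I_1,I_2$. Every edge $e'$ of $T[I_1]$ has one side contained in $U$, so $C_{e'}\subseteq V_U$. Thus $F_1$ is determined by $X_{V_U}$, and likewise $F_2$ by $X_{V_{[n]\setminus U}}$. Summing over the values $c$ of $X_{C_e}$ allowed by $A_e$, Step 1 gives
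$$\mu(F_1\cap F_2\cap A_e)=\sum_c\frac{\mu(F_1,c)\,\mu(F_2,c)}{\mu(c)}\le2n\,m^{|C_e|}\mu(F_1)\mu(F_2).$$
The event in (1) is contained in $F_1\cap F_2\cap A_e$. Induction and Lemma 1 now prove (1).

**Step 3: the second moment.** Let $\hat\nu_i$ be the empirical distribution of $X_{V_i}$ in list $i$, and put $g_i=\hat\nu_i/\nu_i$ on the support of $\mu_i$. Then $\mathbb Eg_i(a)=1$ and
$$\mathbb E[g_i(a)g_i(b)]=1-\frac1{N_i}+\frac{\mathbb 1[a=b]}{N_i\nu_i(a)}\le1+\frac{\mathbb 1[a=b]}{\omega N_i\mu_i(a)}.$$
With all sums restricted to the support of $\mu$, define
$$W=\sum_{x\in A}\mu(x)\prod_ig_i(x_{V_i}).$$
Stitching succeeds whenever $W>0$. The lists are independent, so $\mathbb EW=\gamma$. Expanding the product over $i$ and applying (1) gives
$$
\begin{aligned}
\mathbb EW^2&\le\gamma^2+\sum_{I\ne\emptyset}\sum_{x\in A}\mu(x)\frac{\mu(A\cap\{X_{V_i}=x_{V_i}\ \forall i\in I\})}{\prod_{i\in I}\omega N_i\mu_i(x_{V_i})}\\
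&\le\gamma^2+\gamma\sum_{I\ne\emptyset}\frac{(2n)^{|I|-1}m^{\tau(I)}}{\prod_{i\in I}\omega N_i}
\le\gamma^2+\frac{\gamma}{2n}\sum_{I\ne\emptyset}n^{-|I|}.
\end{aligned}
$$
The last inequality uses admissibility. The last sum is $(1+1/n)^n-1<2$, so $\mathbb EW^2\le\gamma^2+\gamma/2\le2\gamma^2$. Therefore $P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge1/2$. ∎

### B.3 A Local Quadratic Form That Saturates a Tree of Cuts

**Lemma 2.** *Let $|I|\ge2$. There are rational quadratic forms $\phi_i$ on $\mathbb R^{V_i}$, $i\in[n]$, such that $Q(x)=\sum_i\phi_i(x_{V_i})$ is positive semidefinite. Its kernel $L$ projects onto $\mathbb R^{V_r}$ for each $r\in I$, and*
$$\dim L=\sum_{r\in I}|V_r|-\tau(I).$$

*Proof.* **Step 1: a tree on $I$.** Delete from $T$ the edge given by Lemma 1, and continue recursively in $I_1$ and $I_2$. This leaves components $P_r$, $r\in I$, with $P_r\cap I=\{r\}$. Contracting these components in $T$ gives a tree $T'$ on $I$ whose edges are the deleted ones.

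If $e$ joins $P_r$ to $P_{r'}$, then $r$ and $r'$ were in the same component until $e$ was deleted. Lemma 1 therefore gives
$$|C_e|=\lambda(r,r')\quad\text{for }e=rr'\in T',\qquad\sum_{e\in T'}|C_e|=\tau(I).\tag{2}$$

Put $E_r=V_{P_r}\cup\bigcup_{e\ni r}C_e$, where $e$ ranges over edges of $T'$. For a feature $j$, let $T'_j$ be the smallest subtree of $T'$ containing all $r$ with $j\in V_{P_r}$. Then $j\in C_e$ exactly when $e$ is an edge of $T'_j$, and $j\in E_r$ exactly when $r$ is a vertex of $T'_j$. Consequently, vectors $y^r\in\mathbb R^{E_r}$ that agree on $C_e$ across every edge $e$ are the restrictions of a unique $x\in\mathbb R^d$.

**Step 2: disjoint paths.** Let $M$ be the graph on $[d]$ formed by making each $V_i$ a clique. Let $M_r$ be the graph on $E_r$ formed by the cliques $V_i$ for $i\in P_r$ and $C_e$ for $e\ni r$. Paths may consist of a single vertex. We claim that, for $e=rr'$, the graph $M_r$ has $|C_e|$ vertex-disjoint paths from $V_r$ to $C_e$.

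Suppose a set $C$ of features meets every path from $V_r$ to $V_{r'}$ in $M$. Let $U$ be the set of specifications reachable from $r$ through shared features outside $C$. Then $r'\notin U$ and $\partial U\subseteq C$, so $|C|\ge\lambda(r,r')$. By Menger's theorem and (2), $M$ has $|C_e|$ disjoint paths from $V_r$ to $V_{r'}$.

Each of these paths meets $C_e$, because $M$ has no edge between $V_{U_e}\setminus C_e$ and $V_{[n]\setminus U_e}\setminus C_e$. Stop each path when it first meets $C_e$, and discard its vertices outside $E_r$. It remains to show that consecutive surviving vertices $j,j'$ are adjacent in $M_r$.

Assign to each step of the original segment from $j$ to $j'$ a specification whose parent set contains that step. If one of these specifications is in $P_r$, then both ends of its step lie in $E_r$. The segment is then a single edge of $M_r$.

Otherwise, consider an interior vertex $u$ of the segment. Since $r\notin T'_u$, the specifications assigned to the two steps at $u$ belong to the same branch of $T'-r$. Hence all the assigned specifications belong to one branch. If $e'$ is the edge joining $r$ to that branch, then $e'$ lies in both $T'_j$ and $T'_{j'}$. Thus $j,j'\in C_{e'}$, and the claim follows.

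**Step 3: matrices at the nodes.** Take variable symmetric matrices $B_i$ on $V_i$ for $i\in[n]$, and $B_e$ on $C_e$ for $e\in T'$, extended by zeros where needed. Choose signs $\sigma_{r,e}=\pm1$ that are opposite at the two ends of each edge. On $E_r$, define
$$K_r=\mathrm{Id}+\sum_{i\in P_r}B_i+\sum_{e\ni r}\sigma_{r,e}B_e.$$
We show that the $B$'s can be chosen rational so that every $K_r$ is positive definite and, writing $\Sigma_r=K_r^{-1}$,
$$\operatorname{rank}\Sigma_r[C_e,V_r]=|C_e|\qquad\text{whenever }e\ni r.\tag{3}$$

Fix $r$ and $e\ni r$, and take the paths from Step 2. Consider the minor of the adjugate of $K_r$ whose rows are the last vertices of the paths and whose columns are their first vertices. It is a polynomial in the entries of the $B$'s.

As the $B$'s vary, $K_r$ ranges over all symmetric matrices whose off-diagonal entries are supported on $M_r$. One such matrix has $3$ on the diagonal, $-1$ on the edges of the paths, and $0$ elsewhere. It is positive definite and block diagonal, with one tridiagonal block per path. The inverse of each such block has a nonzero corner entry. For this matrix the minor is, up to sign, a product of nonzero numbers. Hence the polynomial is not identically zero.

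There are finitely many pairs $(r,e)$, so all these polynomials are nonzero at rational points arbitrarily close to the origin. Close enough to the origin, all $K_r$ are positive definite. This proves (3).

**Step 4: cancellation.** For $y\in\mathbb R^{E_r}$, put
$$Q_r(y)=y^\top K_ry-y_{V_r}^\top\,\Sigma_r[V_r,V_r]^{-1}\,y_{V_r}.$$
Every $y$ has a unique decomposition $y=\Sigma_r[E_r,V_r]u+w$ with $w_{V_r}=0$. Substituting gives $Q_r(y)=w^\top K_rw$. Thus $Q_r\ge0$, and its kernel $L_r$ is the column space of $\Sigma_r[E_r,V_r]$. The space $L_r$ projects bijectively onto $\mathbb R^{V_r}$. By (3), it projects onto $\mathbb R^{C_e}$ for each $e\ni r$.

Let $Q(x)=\sum_{r\in I}Q_r(x_{E_r})\ge0$. Each $B_e$ occurs twice with opposite signs, so
$$Q(x)=\sum_{r\in I}\|x_{E_r}\|^2+\sum_{i=1}^nx_{V_i}^\top B_ix_{V_i}-\sum_{r\in I}x_{V_r}^\top\,\Sigma_r[V_r,V_r]^{-1}\,x_{V_r}.$$
Every monomial here involves features of a single parent set. This gives the forms $\phi_i$.

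**Step 5: the kernel.** We have $L=\{x:x_{E_r}\in L_r\ \forall r\in I\}$. Root $T'$ at any $r\in I$. By Step 1, an element of $L$ is obtained by choosing $y^r\in L_r$ and then moving away from the root. At a vertex $r'$ entered through $e$, we choose $y^{r'}\in L_{r'}$ with prescribed values on $C_e$. By Step 4, the choices form a nonempty affine space of dimension $|V_{r'}|-|C_e|$.

Hence $L$ projects onto $\mathbb R^{V_r}$. Summing the dimensions and using (2) gives the stated value of $\dim L$. ∎

### B.4 From the Quadratic Form to Specifications

**Lemma 3.** *Fix $I$ with $|I|\ge2$ and $\varepsilon>0$. For all large $m$ there are an alphabet $\mathcal A$ of size at most $m-1$ and sets $R_i\subseteq\mathcal A^{V_i}$ with the following properties. The set $J=\{x:x_{V_i}\in R_i\ \forall i\}$ is nonempty, the uniform distribution on $J$ has a uniform marginal on every $R_i$, and*
$$\frac{|J|}{\prod_{r\in I}|R_r|}\le m^{-\tau(I)+\varepsilon/2}.$$
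*Moreover, $|R_r|\to\infty$ as $m\to\infty$ for each $r\in I$.*

*Proof.* Take $Q$ and $L$ from Lemma 2, and let $\ell=\dim L$. For a positive integer $b$, put $q=2b+1$ and $\Lambda=L\cap\{-b,\dots,b\}^d$. Since $L$ is rational, $|\Lambda|\ge cq^\ell$ for some $c\in(0,1]$ independent of $b$. Fix $b$ so large that $cq>1$ and $c^{-n}\le q^{\varepsilon/4}$.

An affine space of dimension $u$ contains at most $q^u$ points of the box. Thus $|\Lambda|\le q^\ell$. Also, for $r\in I$, at most $q^{\ell-|V_r|}$ points of $\Lambda$ have a given restriction to $V_r$. If $\rho$ is the uniform distribution on $\Lambda$, its marginal therefore has entropy $H(\rho_r)\ge\ln(cq^{|V_r|})$.

Let $D$ be the largest multiple of $|\Lambda|$ with $q^D\le m-1$, so that $q^D=\Theta(m)$. Let $\mathcal A=\{-b,\dots,b\}^D$, and view a feature vector as a $d\times D$ matrix with columns $x^1,\dots,x^D$. Let $R_i$ be the set of $|V_i|\times D$ matrices whose columns have empirical distribution exactly $\rho_i$.

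The set $J$ contains every matrix in which the columns run through $\Lambda$ equally often, so it is nonempty. Column permutations preserve $J$ and act transitively on each $R_i$, so the marginals are uniform. For $x\in J$,
$$\sum_{t=1}^DQ(x^t)=\sum_i\sum_{t=1}^D\phi_i(x^t_{V_i})=D\sum_i\mathbb E_{\rho_i}\phi_i=D\,\mathbb E_\rho Q=0.$$
Since $Q\ge0$, every column lies in $\Lambda$. Hence $|J|\le q^{D\ell}$.

A type $\pi$ of length $D$ over $a$ symbols is realized by at least $(D+1)^{-a}\exp(DH(\pi))$ sequences [16, Theorem 11.1.3]. For $r\in I$, this gives
$$|R_r|\ge(D+1)^{-q^d}\big(cq^{|V_r|}\big)^D\to\infty.$$
Using $\ell=\sum_{r\in I}|V_r|-\tau(I)$, we obtain
$$\frac{|J|}{\prod_{r\in I}|R_r|}\le(D+1)^{nq^d}q^{-D(\tau(I)-\varepsilon/4)}.$$
Since $q$ is fixed and $D=O(\log m)$, this is at most $m^{-\tau(I)+\varepsilon/2}$ for large $m$. ∎

### B.5 Proof of Theorem 2

Take the sets from Lemma 3, and let $\bot$ be a symbol outside $\mathcal A$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in the generator and in the permitted list sizes.

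**Step 1: random deletion.** Independently for $r\in I$, let $R'_r$ be a uniformly random subset of $R_r$ of size $\lceil\theta|R_r|\rceil$. Put $\theta_r=|R'_r|/|R_r|=\theta+o(1)$. For $i\notin I$, put $R'_i=R_i$. Define
$$J'=\{x:x_{V_i}\in R'_i\ \forall i\},\qquad Y=|J'|/|J|.$$
Then $\mathbb EY=\prod_r\theta_r\ge\theta^{|I|}$.

If $x,y\in J$ differ on every $V_r$ with $r\in I$, then the events $x\in J'$ and $y\in J'$ have nonpositive covariance. Since the marginals are uniform, the other pairs form a fraction at most $\sum_{r\in I}1/|R_r|=o(1)$ of $J^2$. By Chebyshev's inequality,
$$Y\ge(1-\eta/2)\,\theta^{|I|}\tag{4}$$
with probability $1-o(1)$.

**Step 2: an ideal experiment.** Suppose each example in list $i$ has $X_{V_i}$ uniform on $R'_i$, all other features equal to $\bot$, and all other specifications equal to $0$. We bound the probability that the output $\tilde x$ lies in $J'$.

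Let $F$ be the event that some $x\in J$ has $x_{V_r}$ in list $r$ for every $r\in I$. Averaged over the deletion, each configuration in list $r$ is uniform on $R_r$, and different lists are independent. Hence
$$P(F)\le|J|\prod_{r\in I}\frac{N_r}{|R_r|}\le m^{-\varepsilon/2}.$$

Condition on the lists and on the generator's randomness, and suppose that $F$ fails and $\tilde x\in J$. Then for some $r\in I$, the configuration $\tilde x_{V_r}$ is absent from list $r$. Conditionally, $R'_r$ is uniform among the subsets of its size that contain the configurations in that list. If there are $h$ distinct such configurations, then $\tilde x_{V_r}\in R'_r$ with probability $(|R'_r|-h)/(|R_r|-h)\le\theta_r$.

It follows that $P(\tilde x\in J')\le\theta+o(1)$. Since (4) has probability $1-o(1)$, for large $m$ we can fix sets $R'_i$ that satisfy (4) and for which $P(\tilde x\in J')\le\theta+\eta/2$.

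**Step 3: a process that realizes the experiment.** For small $t>0$, let the features be independent. Each equals $\bot$ with probability $1-t$ and is otherwise uniform on $\mathcal A$. Set
$$f_i(a)=t\cdot\mathbb 1[a\in R'_i],\qquad S=\mathbb 1\Big[\sum_iZ_i\le1\Big].$$
The valid points are exactly those of $J'$, and $\mathbf Z=\mathbf 1$ is never selected.

Given $Z_i=1$, the configuration $X_{V_i}$ is uniform on $R'_i$. With conditional probability at least $1-(d+n)t$, all other features equal $\bot$ and all other specifications equal $0$. If no parent set contains another, the same holds with $f_i=\mathbb 1[\,\cdot\in R'_i]$, since every other specification then has a parent outside $V_i$.

Now let $t\to0$ with everything else fixed. Then $P(S=0\mid Z_i=1)\to0$, and $P(S=0)\le\sum_iP(S=0,Z_i=1)\to0$. This gives item 2. The joint law of the finitely many examples converges in total variation to that of the ideal experiment, which gives item 3.

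Finally, let $\mu$ be uniform on $J'$. Its marginal $\mu_i$ is supported on $R'_i$ and satisfies $Y\mu_i(a)\le1/|R_i|\le1/|R'_i|$. Since $\nu_i$ converges to the uniform distribution on $R'_i$, we have $\omega\ge Y-\eta/2$ for small $t$. Together with (4), this gives item 1. ∎

### B.6 Proofs of Corollary 1 and Propositions 1 and 2

**Corollary 1.** The vector $(\alpha,\dots,\alpha)$ is admissible, so Theorem 1 gives $N^*=O(m^\alpha)$. This settles the case $\alpha=0$. Otherwise, let $I$ attain the maximum, so that $|I|\ge2$. Choose $\theta,\eta$ with $\theta+\eta<2/3$ and $\theta^n-\eta\ge\omega_0$. If $N\le m^{\alpha-\varepsilon}$, then $N^{|I|}\le m^{\tau(I)-\varepsilon}$, and Theorem 2 applies. ∎

**Proposition 1.** Here $\tau(\{1,2\})=c$. Apply Theorem 1 with $\delta=1/2$ and $s_i=\log_m(\omega N_i/8)$. Optimality follows from Theorem 2 with $\theta=1/4$ and $\eta=1/32$. ∎

**Proposition 2.** (a) The lower bound comes from a pair attaining $\lambda_{\max}$. The upper bound follows from $\tau(I)\le(|I|-1)\lambda_{\max}$. Also, $\lambda_{\max}=0$ exactly when the parent sets are disjoint.

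(b) Let $\mathrm{ch}(j)$ be the set of children of feature $j$. Repeated use of Lemma 1 gives $\tau([n])=\sum_{e\in T}|C_e|$. Feature $j$ belongs to $C_e$ exactly when $e$ is an edge of $T[\mathrm{ch}(j)]$, and this subtree has at least $|\mathrm{ch}(j)|-1$ edges. Summing over $j$ proves the inequality, with equality exactly when $T$ is a junction tree.

Conversely, in a junction tree the features crossing an edge $ik$ are exactly $V_i\cap V_k$, and these cross every cut separating $i$ from $k$. A junction tree can therefore be used as $T$, and equality holds.

(c) We show by induction that $\sum_{k\in I\setminus\{\min I\}}s_k\ge\tau(I)$. This is clear for $|I|=1$. Otherwise, split $I$ as in Lemma 1 with $\min I\in I_1$. Then $s_{\min I_2}\ge\lambda(\min I,\min I_2)=|C_e|$. Adding the inequalities for $I_1$ and $I_2$ completes the induction. ∎

## C Discussion of Conditions and Assumptions

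**Independent features and selection on $\mathbf Z$.** Theorem 1 uses independence of the features only to show that a stitched point has $p(x)>0$. This remains true whenever $p(x)$ is a product of nonnegative functions of the $x_{V_i}$. The proof does not use how $S$ is generated. Theorem 2 remains true when the class of processes is enlarged, so the exponents are unchanged under both relaxations.

**One list per specification.** Suppose instead that a single sample is drawn from $p^{\mathcal D}$, with $p^{\mathcal D}(Z_i=1)\ge\pi_0$ for all $i$ and a fixed $\pi_0\in(0,1/n]$. Splitting the sample into $n$ parts supplies the lists at the cost of a constant factor.

For the lower bound, change $S$ in Appendix B.5 so that it keeps only the $n$ patterns with exactly one $1$ and makes them equally likely. The laws $p^{\mathcal D}(\cdot\mid Z_i=1)$ do not change, and a sample of size $N$ can be simulated from lists of size $N$. The exponent is therefore still $\alpha(\mathcal G)$, although this modified process no longer satisfies the conservative assumption.
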